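# Paying for local updates with data: a near-tight, dimension-free trade-off between rounds and data movement

Claude

*Autonomous unpublished manuscript*

## Abstract

Local updates save communication when clients have similar objectives, and similarity can be manufactured by shuffling, replicating or exchanging samples. We determine how much data must be moved for this purpose. Consider an average of $n$ nonconvex $L$-smooth functions with initial gap $\Delta$. Each client holds at most $m\le n/2$ of them at a time and accesses them through a first-order oracle. Samples are loaded onto clients $B$ times in total. With $T=L\Delta/\varepsilon^2$, we prove that in sufficiently high (exponential) dimension, finding an $\varepsilon$-stationary point takes

$$\tilde\Omega\big(\min\{T,\ T/\sqrt m+T^2/B\}\big)$$

rounds. This holds for randomized protocols with unrestricted messages and any finite local query budget, even if a scheduler who knows the functions chooses the placement in every round. The same bound, with $T=L/\mu$, holds for halving the gap under the Polyak-Łojasiewicz (PL) condition. For $B\ge2n$ and one spare client, random sampling matches both bounds up to logarithms. We also show that the trade-off is a high-dimensional phenomenon. In dimension $d$, a single shuffle already gives $\tilde O(1+T/\sqrt m+T\sqrt{d/n})$ rounds, with no similarity assumption.

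## 1. INTRODUCTION

### 1.1. Variance Reduction with Local Updates

We study the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where $f_i$ is the smooth, possibly nonconvex loss of sample $i$, and the samples are stored on $P$ clients. Distributed gradient descent finds an $\varepsilon$-stationary point in $O(1+T)$ rounds, where $T=L\Delta/\varepsilon^2$.

Variance-reduced local updates can do better. Suppose the Hessian of every client objective stays within $\zeta$ of $\nabla^2f$. Then BVR-L-SGD (Murata and Suzuki, 2021) and FL-SILVER (Oko et al., 2024) need only $O(1+\zeta\Delta/\varepsilon^2)$ rounds, given enough local computation. These analyses take the allocation of the data as given, and Oko et al. (2024, Remark 1) associate small $\zeta$ with an i.i.d. allocation.

### 1.2. Manufacturing Similarity by Moving Data

The allocation is often under the designer's control. One can shuffle the data, stratify it, share a common subset (Zhao et al., 2018), or give each machine extra random samples (Lee et al., 2017). The last approach needs no similarity assumption. However, it discards each extra sample after one use, so the data it consumes grows with the length of training.

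It is not clear that this consumption is necessary. Arjevani and Shamir (2015) observed that the gain of Lee et al. depends on limiting how often a sample is touched, and that their own lower bounds do not cover random allocations. Cen et al. (2020) dispense with extra samples, but return to a similarity assumption. One might hope that a carefully chosen placement could be reused indefinitely. We therefore ask:

*How much data must be moved to reduce the number of rounds by a given factor, if the placement may be chosen in the best possible way?*

### 1.3. Our Contributions

**A trade-off for all placements.** Let $m\le n/2$ be the capacity of a client and $B$ the total number of sample loads.

(i) In the first-order oracle model and in sufficiently high dimension, every protocol needs $\tilde\Omega(\min\{T,T/\sqrt m+T^2/B\})$ rounds (Theorem 3). One instance with individually smooth components defeats all placements at once, including replicated, adaptive and data-dependent ones.

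(ii) The instance satisfies the PL condition. It gives the same bound, with $T=L/\mu$, for halving the optimality gap.

(iii) If $B\ge2n$ and there is one spare client, uniform sampling attains both bounds up to logarithms (Theorem 1). Thus a $k$-fold saving in rounds, for $k$ between a polylogarithm and $\min\{\sqrt m,T\}$, costs $\tilde\Theta(n+kT)$ loads in the worst case. Knowing the data does not lower this price.

**Reusing data in moderate dimension.** After one uniform shuffle, local updates save a factor $\tilde\Omega(\min\{\sqrt m,\sqrt{n/d}\})$ however small $\varepsilon$ is (Theorem 2). Uniform convergence of Hessians, under additional regularity, gives $\zeta=\tilde O(L\sqrt{d/m})$ (Mei et al., 2018), which is informative only for $d\ll m$. Our guarantee needs only $d\ll n$.

*Table 1.* Rounds for finding an $\varepsilon$-stationary point of (1). Additive constants and logarithms are omitted.

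| Result | Rounds | Loads | Condition |
|---|---|---|---|
| Gradient descent | $T$ | $n$ | none |
| FL-SILVER (Oko et al., 2024) | $\zeta\Delta/\varepsilon^2$ | $n$ | similarity $\zeta$, large local budget |
| D-SARAH (Cen et al., 2020) | $T/\sqrt m+\zeta\Delta/\varepsilon^2$ | $n$ | similarity $\zeta$ |
| Option I (Theorem 1) | $\min\{T,T/\sqrt m+T^2/B\}$ | $B\ge2n$ | one spare client |
| Option II (Theorem 2) | $T/\sqrt m+T\sqrt{d/n}$ | $n$ | uniform shuffle |
| Lower bound (Theorem 3) | $\min\{T,T/\sqrt m+T^2/B\}$ | any $B$ | $m\le n/2$, exponential $d$ |

Theorem 1 combines known ideas and is included to establish tightness. The new results are Theorems 2 and 3. Appendix A credits the techniques that we use.

## 2. PRELIMINARIES

The initial point is $0$. The letters $c$ and $C$, when used as constants, are positive and absolute.

**Assumption 1.** *For all $x,y$:*

*(a) $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$;*

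*(b) $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for every $i$.*

The upper bounds use only (a). The lower bound holds under the stronger (b).

**Assumption 2.** *$f(0)-f^*\le\Delta$, where $f^*=\inf f$.*

**Assumption 3.** *$\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.*

We treat two tasks together.

- **(NC)** Under Assumptions 1 and 2, find $x$ with $\|\nabla f(x)\|\le\varepsilon$. Here $T:=L\Delta/\varepsilon^2$.
- **(PL)** Under Assumptions 1–3, find $x$ with $f(x)-f^*\le\Delta/2$. Here $T:=L/\mu$.

Solving (NC) with $\varepsilon=\sqrt{\mu\Delta}$ solves (PL), with the same value of $T$.

**Definition 1** (Schedule). *A schedule assigns to each round $r\in[R]$ and client $c\in[P]$ a set $D_{r,c}\subseteq[n]$ of size at most $m$. Its number of loads is $\sum_{r,c}|D_{r,c}\setminus D_{r-1,c}|$, where $D_{0,c}=\emptyset$.*

**Definition 2** (Protocol). *In round $r$, client $c$ makes at most $Q$ queries $(i,x)$ with $i\in D_{r,c}$, and receives $(f_i(x),\nabla f_i(x))$. A query is any measurable function of a shared random seed, the whole schedule, all answers from earlier rounds, and that client's earlier answers in the current round. The output is any measurable function of the seed, the schedule and all answers.*

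**Remark 1.** All answers become public at the end of a round. Messages are therefore unrestricted, and surrogates or synthetic data computed from the answers are free. The only charge is for giving a client oracle access to a sample.

## 3. LOCAL UPDATES WITH FRESH OR REUSED DATA

### 3.1. Algorithm Description

Algorithm 1 alternates two kinds of rounds. In the first, one client takes up to $k$ normalized steps with the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018). In the second, the clients that hold a partition of the data check the result.

Put $\eta=\varepsilon/(250L)$. Let $[x]$ be a nearest point to $x$ in the grid $\frac{\eta}{2\sqrt d}\mathbb Z^d$, so that $\|[x]-x\|\le\eta/4$.

**Algorithm 1** (parameter $k$)

Set $x\leftarrow0$, compute $f(x)$ and $\nabla f(x)$, and perform at most $\lceil16(1250T/k+1)\rceil$ trials of the following form.

1. Obtain $k-1$ batches $I_1,\dots,I_{k-1}$ of $k$ indices each, all on one client.
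   - **Option I:** draw them independently and uniformly from $[n]$, and load them onto a spare client.
   - **Option II:** generate them from a uniformly chosen block, as described below.
2. *(Local round.)* Set $x_0=x$ and $v_0=\nabla f(x)$. For $t=0,\dots,k-1$, stop if $\|v_t\|\le\varepsilon/2$. Otherwise set $x_{t+1}=[x_t-\eta v_t/\|v_t\|]$ and, if $t<k-1$,
$$v_{t+1}=v_t+\frac1k\sum_{i\in I_{t+1}}\big(\nabla f_i(x_{t+1})-\nabla f_i(x_t)\big).$$
3. *(Global round.)* Compute $f(y)$ and $\nabla f(y)$ at the last iterate $y$. If $\|\nabla f(y)\|\le\varepsilon$, return $y$. Otherwise, if $f(y)\le f(x)-k\eta\varepsilon/5$, accept and set $x\leftarrow y$.

In Option II we have $n=Pm$, and a uniformly random permutation of the samples is dealt to the clients once. Each client cuts its share into $\lfloor m/k^2\rfloor$ ordered *blocks* of size $k^2$. A block $(j_1,\dots,j_{k^2})$ generates indices by a device based on Lee et al. (2017). Suppose $a$ distinct indices have been produced so far. With probability $a/n$, repeat a uniformly chosen one of them, and otherwise produce $j_{a+1}$. If the block is a uniform sample without replacement, the output is i.i.d. uniform on $[n]$.

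### 3.2. Convergence Guarantees

**Fresh Data**

**Theorem 1.** *Let $B\ge2n$, $P\ge\lceil n/m\rceil+1$ and $Q\ge2m$. Under Assumption 1-(a), Option I with a suitable $k$ solves (NC) or (PL) with probability at least $2/3$. It uses at most $B$ loads and*

$$O\Big(1+\min\Big\{T,\ \frac T{\sqrt m}+\frac{T^2}B\Big\}\Big)\quad\text{rounds}.$$

**Reused Data**

**Theorem 2.** *Let $n=Pm$ and $Q\ge2m$. Under Assumption 1-(a), Option II with a suitable $k$ solves (NC) or (PL) with probability at least $2/3$ over the shuffle and the algorithm's coins. It moves no data after the shuffle, and uses*

$$O\Big(1+\min\Big\{T,\ \frac T{\sqrt m}+T\sqrt{\frac{d\log(2+dT)}n}\Big\}\Big)\quad\text{rounds}.$$

No single client needs to resemble $f$ everywhere. It is enough that at every reachable grid point, *most* blocks behave like fresh samples. The probability that this fails at a given point is exponentially small in the number of blocks over all clients. This is why the bound involves $n$ where uniform convergence would give $m$. The proofs are in Appendix C.

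## 4. LOWER BOUND FOR ALL PLACEMENTS

For a given instance and seed, say that a protocol *succeeds with $B$ loads* if its output solves the task for at least one schedule with at most $B$ loads. This allows a scheduler who knows both the functions and the seed. It includes adaptive placement, because the schedule that an adaptive method ends up using is a function of the instance and the seed.

**Theorem 3.** *Fix task (NC) or (PL) with its parameters, and integers $n\ge2$, $1\le m\le n/2$, $P,Q,B\ge1$ and $R\ge0$. There is*

$$d_0=\exp(O(\sqrt n\,T))\cdot\mathrm{poly}(n,R,P,\log Q)$$

*such that the following holds for all $d\ge d_0$. Suppose an $R$-round protocol succeeds with $B$ loads, with probability at least $1/3$, on every instance of the task in $\mathbb R^d$ satisfying Assumption 1-(b). Then*

$$R+1\ \ge\ \frac{c}{\log^3(n+T)}\min\Big\{T,\ \frac T{\sqrt m}+\frac{T^2}B\Big\}.$$

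When the conditions of Theorems 1 and 3 both hold, they determine the dimension-free round complexity of both tasks, under either form of Assumption 1. The remaining gap is an additive constant and a factor $\log^3(n+T)$.

In particular, if $B=O(T)$, no placement improves on gradient descent by more than logarithmic factors. Taking $L=\zeta/2$ makes every $f_i-f$ a $\zeta$-smooth function. Hence the $\zeta\Delta/\varepsilon^2$ rounds of FL-SILVER cannot be polynomially reduced by any scheme with $O(\zeta\Delta/\varepsilon^2)$ loads.

**Proof Outline** A standard chain construction gives consecutive links to different clients, which requires knowing the placement. Our function is fixed first, and it *learns* the placement while it is being optimized. The proof has three parts.

1. *A game.* At each step an adversary names a constant fraction of the samples, and the protocol must exhibit $\Omega(g)$ of them. A weighted-majority adversary makes a typical step cost either a round or $\Omega(g)$ loads, up to a logarithm.
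2. *Identifying the samples used.* Averaging many gradients leaves only a faint trace of the samples involved. We amplify this trace through $O(\log n)$ layers in which the direction shared by the samples fades out. The amplifier's own gradients must not reveal the directions of unqueried samples, since the protocol could then forge its trace. A cone constraint guarantees this (Lemma 8).
3. *Avoiding spurious stationary points.* Separate valleys for the branches of the game would have saddle points between them. We instead allow nonnegative superpositions of branches, and finally merge all of them into one minimizer.

A step of the game uses $O(\sqrt g\log n)$ of the budget $T$. Optimizing over $g$ gives the theorem. Appendix D contains the complete proof.

## 5. CONCLUSION

In the dimension-free oracle model, saving a factor $k$ in rounds requires moving about $kT$ samples, whatever the placement and even under the PL condition. When $d\ll n$, one shuffle can be reused throughout training.

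Three questions remain open. Our hard instance has exponential dimension, and we do not know whether the term $T\sqrt{d/n}$ in Theorem 2 is optimal. The lower bound does not cover clients that can inspect a full description of their functions. Finally, we have not shown that the trade-off is tight for $n\le B<2n$.

# Appendix

Appendix A discusses related work, and Appendix B proves an inequality for random permutations. Appendix C proves the upper bounds, and Appendix D the lower bound.

## A. ADDITIONAL LITERATURE REVIEW

**Lower Bounds** Arjevani and Shamir (2015) and Patel et al. (2022) bound the number of rounds when an adversary chooses the client objectives. Lee et al. (2017) prove a round lower bound for convex problems in terms of the data per machine, which is analogous to our term $T/\sqrt m$. Peng et al. (2026) give lower bounds on component queries under individual smoothness. Such bounds charge for every evaluation, whereas we charge nothing for reusing a stored sample. Our protocol model follows Woodworth et al. (2018), with the placement added as a resource.

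**Techniques** Random rotations and flat thresholds are standard tools (Woodworth and Srebro, 2016; Carmon et al., 2020). The idea of an adversary that identifies the samples behind an answer comes from adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Fixed objectives of exponential dimension that react to the training sample appear in stochastic convex optimization (Amir et al., 2021). Lemma 4 uses weighted majority (Littlestone and Warmuth, 1994). The union bound in Theorem 2 is in the spirit of Newman (1991).

## B. TOOLS

The following inequality is due to Carlen et al. (2006) for singletons and to Barthe et al. (2011) in general. We reproduce the semigroup proof.

**Lemma 1.** *Let $\pi$ be a uniform permutation of $[n]$, and let $I_1,\dots,I_b\subseteq[n]$ be disjoint. If each $F_j\ge0$ depends only on $\pi|_{I_j}$, then $\mathbb E\prod_jF_j\le\prod_j(\mathbb EF_j^2)^{1/2}$.*

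*Proof.* By continuity we may assume $F_j>0$. Let $\mathcal LG(\pi)=\sum_\tau(G(\pi\tau)-G(\pi))$, where $\tau$ ranges over all transpositions. The sets $\{\pi\tau\}$ and $\{\tau\pi\}$ coincide, so $\mathcal L$ preserves the functions of $\pi|_{I_j}$.

Put $G_j=e^{t\mathcal L}F_j^2$ and $\Gamma=\prod_jG_j^{1/2}$. For each $\tau$, at most two of the ratios $G_j(\pi\tau)/G_j(\pi)$ differ from $1$. The AM–GM inequality gives

$$\frac{d}{dt}\mathbb E\Gamma=\sum_\tau\mathbb E\Big[\Gamma(\pi)\sum_j\frac12\Big(\frac{G_j(\pi\tau)}{G_j(\pi)}-1\Big)\Big]\ge\sum_\tau\mathbb E[\Gamma(\pi\tau)-\Gamma(\pi)]=0.$$

The claim follows because $G_j\to\mathbb EF_j^2$ as $t\to\infty$. □

## C. MISSING PROOFS FOR ALGORITHM 1

It suffices to treat (NC). A trial *succeeds* if it returns or accepts.

**Lemma 2.** *For fixed $x$ and i.i.d. uniform indices, a trial fails with probability at most $1/512$. If $k=1$, it never fails.*

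*Proof.* Each step has length at most $5\eta/4$. The errors $v_t-\nabla f(x_t)$, frozen when the loop stops, form a martingale starting at $0$. Its second moment is at most $(k-1)\frac{L^2}k(5\eta/4)^2\le(\varepsilon/200)^2$. By Doob's inequality, all errors have norm at most $\varepsilon/8$, except with probability at most $1/625$. For $k=1$ there is no error.

On this event, an early stop gives $\|\nabla f(y)\|\le5\varepsilon/8$. Otherwise, each of the $k$ steps satisfies $\langle v_t,x_{t+1}-x_t\rangle\le-\frac34\eta\|v_t\|$. It therefore decreases $f$ by at least

$$\frac{3\eta}4\cdot\frac\varepsilon2-\frac{5\eta}4\cdot\frac\varepsilon8-\frac L2\Big(\frac{5\eta}4\Big)^2\ge\frac{\eta\varepsilon}5.\qquad\square$$

At most $5\Delta/(k\eta\varepsilon)=1250T/k$ trials can be accepted. Suppose every trial succeeds with conditional probability at least $1/4$. Then the expected number of trials until a return is at most $4(1250T/k+1)$. By Markov's inequality, Algorithm 1 returns with probability at least $3/4$. It always uses $O(1+T/k)$ rounds.

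*Proof of Theorem 1.* Take $k=\max\{1,\lfloor\min\{\sqrt m,T,cB/T\}\rfloor\}$. Lemma 2 applies to every trial, and the batches fit on one client. For $k=1$ there are $n$ loads. For $k\ge2$ there are at most $n+CTk$, which is at most $B$ when $c$ is small. Substituting $k$ into $O(1+T/k)$ gives the round bound. □

*Proof of Theorem 2.* Take

$$k=\max\Big\{1,\Big\lfloor\min\Big\{\sqrt m,\ c\sqrt{n/(d\log(2+dT))}\Big\}\Big\rfloor\Big\}.$$

The case $k=1$ follows from Lemma 2, so let $k\ge2$. There are $b\ge n/(2k^2)$ blocks.

Call a block *bad for $x$* if a trial from $x$ with this block fails with probability greater than $1/2$ over the coins that generate the indices. By Lemma 2 and Markov's inequality, a given block is bad with probability at most $1/256$ over the shuffle. By Lemma 1, any given $\lceil b/2\rceil$ blocks are all bad with probability at most $16^{-b/2}$. Hence the probability that at least half of the blocks are bad for $x$ is at most $2^b4^{-b}=2^{-b}$.

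Every trial starts at a grid point of norm at most $\frac{5\eta}4\cdot1250T\le1600\eta T$. There are at most $(1+6400T\sqrt d)^d$ such points. For small $c$, a union bound shows that with probability at least $15/16$, fewer than half of the blocks are bad at each of them. For such a shuffle, every trial succeeds with conditional probability at least $1/4$. The total failure probability is at most $1/16+1/4<1/3$. □

## D. LOWER BOUND

Fix integers $1\le g\le\lceil n/7\rceil$ and $H\ge1$, and put $h=\lceil g/68\rceil$.

### D.1. A Game against All Schedules

A *game tree* is a rooted tree whose leaves have depth $H$. Each internal node $v$ carries a set $A(v)\subseteq[n]$ with $|A(v)|\ge n/7$. It has one child for every tuple $u\in(\{0\}\cup A(v))^g$ with at least $h$ distinct nonzero entries. We write $u$ for the child as well, and $S(u)$ for its set of nonzero entries. The *batch* of $u$ consists of the $h$ smallest elements of $S(u)$.

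Let $\mathcal P$ be a set of pairs $(v,i)$ with $i\in A(v)$. The root is always *known*. A child $u$ of a known node $v$ is known if $(v,i)\in\mathcal P$ for all $i\in S(u)$. We call $\mathcal P$ a *state* if $(v,i)\in\mathcal P$ only for known $v$. A state is *closed for $i$* if it contains $(v,i)$ whenever $v$ is known and $i\in A(v)$.

A schedule determines states as follows. Let $\mathcal P_0=\emptyset$. Starting from $\mathcal P_{r-1}$, repeatedly add pairs $(v,i)$ with $v$ known and $i\in A(v)\cap D_{r,c}$, until none can be added. Call the result $\mathcal P_{r,c}$, and put $\mathcal P_r=\bigcup_c\mathcal P_{r,c}$. The schedule *wins* if some leaf is known in $\mathcal P_R$.

**Lemma 3.** *Let $v_0,\dots,v_H$ be the path to a leaf known in $\mathcal P_R$. The steps $1,\dots,H$ split into at most $2R$ exceptional steps and at most $R$ intervals. For each interval, a single set $D_{r,c}$ contains $S(v_s)$ for all its steps $s$.*

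*Proof.* The first round after which $v_s$ is known is nondecreasing in $s$, and it is positive for $s\ge1$. Let $[a,b]$ be the set of steps for which it equals $r$. Declare $a$ and $b$ exceptional.

Suppose $b\ge a+2$. Some pair $(v_{b-1},i)$ lies in some $\mathcal P_{r,c}$, so $v_{b-1}$ is known in that state. Thus $(v_{s-1},i')\in\mathcal P_{r,c}$ whenever $a<s<b$ and $i'\in S(v_s)$. These pairs are not in $\mathcal P_{r-1}$, where $v_{s-1}$ is unknown. Therefore $i'\in D_{r,c}$. □

**Lemma 4.** *Let $m\le n/2$ and fix $R$.*

*(a) There is a game tree on which a schedule can win only if $H\le R(2+m/h)$.*

*(b) There is a game tree on which a schedule with at most $B$ loads can win only if $H\le128R\log(H+1)+45B/h$.*

*Proof.* (a) Let $A(v)$ be the complement of the union of the last $\lfloor m/h\rfloor$ batches on the path to $v$. Then $|A(v)|\ge n/2$. Any $\lfloor m/h\rfloor+1$ consecutive batches are disjoint, so they do not fit on one client. Hence each interval in Lemma 3 has at most $m/h$ steps.

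(b) The cases $R=0$ and $R>H$ are immediate, so assume $1\le R\le H$.

*The tree.* An *expert* is a sequence $\sigma\in\{0,\dots,R\}^H$ with at most $3R$ maximal constant runs. Listing the lengths and labels of the runs shows that there are at most $(H+1)^{6R}$ experts.

Along a path, let $K_s(\sigma)$ be the union of the batches at the steps $s'<s$ with $\sigma_{s'}=\sigma_s$. If $\sigma_s=0$, let $K_s(\sigma)=\emptyset$ instead. The loss of $\sigma$ at step $s$ is the fraction of batch $s$ lying outside $K_s(\sigma)$. Its weight before step $s$ is $2^{-(\text{total earlier loss})}$, except that the weight is zero if $|K_{s'}(\sigma)|>3n/4$ for some $s'\le s$.

These weights and the sets $K_s(\sigma)$ are determined by $v_{s-1}$. Draw $\sigma$ proportionally to the weights and define

$$A(v_{s-1})=\{i:\Pr[i\in K_s(\sigma)]\le7/8\}.$$

If all weights vanish, take $A(v_{s-1})=[n]$. Since $\sum_i\Pr[i\in K_s(\sigma)]\le3n/4$, we have $|A(v_{s-1})|\ge n/7$.

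For every child, the expected loss is at least $1/8$. Because $2^{-x}\le1-x/2$ on $[0,1]$, each step multiplies the total weight by at most $15/16$.

*A good expert.* Take a winning schedule. For each client, cut the rounds greedily into *epochs* during which the union of its sets has size at most $3n/4$. The union in a client's first epoch has size at most the number of loads in that epoch.

If consecutive epochs start in rounds $a$ and $b$, then $|D_{a,c}|\le n/2$, so the client makes more than $n/4$ loads in rounds $a+1,\dots,b$. Over all clients there are thus at most $4B/n$ epochs that are not first epochs. The sizes of all the unions sum to at most $4B$.

Each interval of Lemma 3 belongs to one epoch. Give the epochs that occur distinct labels from $[R]$. Label each interval by its epoch and each exceptional step by $0$. This sequence is an expert whose weight never vanishes, and its total loss is at most $2R+4B/h$. Hence

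$$2^{-2R-4B/h}\le(15/16)^H(H+1)^{6R}.$$

Taking logarithms proves (b). □

### D.2. The Hard Instance

Fix a game tree. Split each $A(v)$ into $g$ nonempty *groups*, each of size at least $n/(14g)$. Set

$$J=\lceil\log_2n\rceil+1,\quad Z=8HJ,\quad\rho=100Z,\quad\lambda=300\sqrt g,\quad\beta=\tfrac1{200},\quad\varepsilon_0=\tfrac\beta{360}.$$

Note that $Z\ge16$. Let $\gamma_j=2^{-j}$ for $0\le j<J$, and let $\gamma_J=0$.

**The space.** The Euclidean space $\mathcal V$ has a basis of *generators*:

- a unit vector $e_*$, a unit vector $e_v$ for each node, and a unit vector $e'_u$ for each non-root node;
- a vector $a^j_{v,i}$ for each internal node $v$, each $i\in A(v)$ and each $0\le j\le J$.

For $i,i'$ in the same group of $v$, we prescribe $\langle a^j_{v,i},a^j_{v,i'}\rangle=\mathbb 1[i=i']+\gamma_j$. All other pairs of distinct generators are orthogonal.

Let $\mathcal C$ be the cone of nonnegative combinations of generators. Any two elements of $\mathcal C$ have a nonnegative inner product. Let $\ell$ be the vector whose inner product with every generator is $1$.

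Define the linear map $M$ by $Ma^j_{v,i}=a^{j+1}_{v,i}$ for $j<J$, and let it vanish on the other generators. Within a group,

$$\Big\|\sum_ic_ia^j_{v,i}\Big\|^2=\sum_ic_i^2+\gamma_j\Big(\sum_ic_i\Big)^2.$$

Together with $\gamma_{J-1}\le1/n$, this shows that $\|M\|\le1$, and that $\|Mp\|\ge\|p\|/\sqrt2$ for every $p$ in a layer $j<J$.

**The feasible set.** For $p\in\mathcal V$, write $w_*$, $w_v$ and $t_u$ for the coefficients of $e_*$, $e_v$ and $e'_u$. We also use the following notation:

- $w^{(s)}$ is the vector of the $w_v$ at depth $s$;
- $\mathbf t_v$ is the vector of the $t_u$ over the children $u$ of $v$;
- $p^j_{v,G}$ is the part of $p$ in $\operatorname{span}\{a^j_{v,i}:i\in G\}$, for a group $G$;
- $q_v$ is the vector of coefficients of the orthonormal family $(a^J_{v,i})_{i\in A(v)}$.

Put $\nu=1-w_*/Z$ and $p'=p-w_*e_*$. The compact convex set $\mathcal K$ consists of all $p\in\mathcal C$ with

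$$\|w^{(s)}\|\le\nu,\qquad\|p^j_{v,G}\|\le\frac{w_v}{2\sqrt g},\qquad\|\mathbf t_v\|\le\frac{w_v}{\sqrt g}$$

for all $s,v,G,j$. In particular, $\|q_v\|\le w_v/2$ on $\mathcal K$.

**The shared term.** For $y\in\mathbb R^{A(v)}$ with $\|y\|\le1/2$, let $\hat y=(\sqrt{1-\|y\|^2},y)$, indexed by $\{0\}\cup A(v)$. Define

$$\Theta_v(y)=\Big(\prod_{l=1}^g\hat y_{u_l}\Big)_{u\text{ child of }v},\qquad\psi_v(p)=w_v\langle\mathbf t_v,\Theta_v(q_v/w_v)\rangle,$$

with $\psi_v=0$ when $w_v=0$. Let $\Omega(w)=\int_0^w\min\{1,x\}\,dx$. Put $\Phi=\Phi_0+\Phi_*$, where

$$\Phi_0(p)=w_{\rm root}+\langle p,Mp\rangle+\beta\sum_v\psi_v(p)+\sqrt g\sum_{u\ne\rm root}t_uw_u,$$

$$\Phi_*(p)=8\Omega(w_*)+32\big(w_*-\Omega(w_*)\big)\|w^{(H)}\|^2.$$

For a small $\tau>0$, define

$$\Psi(z)=\max_{p\in\mathcal K}\Big\{\lambda\langle z,p\rangle-\frac\lambda2\|p\|^2+\Phi(p)-\tau\langle\ell,p\rangle\Big\}.\tag{2}$$

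**The sample terms.** Let $\phi(x)=(|x|-\tau)_+^2$, and let $G(v,i)$ be the group of $v$ containing $i$. Set

$$E_i(z)=\sum_{v:\,i\in A(v)}\frac{n}{4\sqrt g\,|G(v,i)|}\Big[\phi(\langle z,e_v+a^0_{v,i}\rangle)-\phi(\langle z,e_v-a^0_{v,i}\rangle)\Big],$$

and $\bar E=\frac1n\sum_iE_i$. For $\tau=0$ we would have $\bar E(z)=\frac12\langle z,Nz\rangle$, where

$$N=\sum_v(e_v\bar a_v^\top+\bar a_ve_v^\top),\qquad\bar a_v=\frac1{\sqrt g}\sum_G\frac1{|G|}\sum_{i\in G}a^0_{v,i}.$$

The vectors $e_v$ and $\bar a_v$ are mutually orthogonal, and $\|\bar a_v\|^2\le2$. Thus $\|N\|\le\sqrt2$. Also $N\mathcal C\subseteq\mathcal C$ and $Ne_*=0$.

Since $|\phi'(x)-2x|\le2\tau$, we can fix $\tau=1/\mathrm{poly}(n,\dim\mathcal V)$ so that

$$\tau\|\ell\|\le\varepsilon_0/\rho\qquad\text{and}\qquad\|\nabla\bar E(z)-Nz\|\le\varepsilon_0/\rho\quad\text{for all }z.\tag{3}$$

**The components.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[2,\infty)$ and satisfies $|\chi'|\le2$. For a linear isometry $U:\mathcal V\to\mathbb R^d$, let

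$$f_i(x)=\frac\lambda2\|x\|^2-\chi(\|x\|/\rho)\big[\Psi(z)+E_i(z)\big],\qquad z=U^\top x.\tag{4}$$

### D.3. Smoothness, Stationary Points and the PL Condition

**Lemma 5.**

*(a) On $\mathcal K$ we have $\|p'\|^2\le\nu^2Z/4$, $\|p\|\le Z$, $0\le\Phi_0\le\nu Z/2$ and $0\le\Phi\le10Z$.*

*(b) On $\mathcal K$, both $|\partial_{w_v}\psi_v|$ and $\|\nabla_{q_v}\psi_v\|$ are at most $2w_v$.*

*(c) The maximizer $p(z)$ in (2) is unique, $\nabla\Psi(z)=\lambda p(z)$, and each $f_i$ is $C\sqrt g$-smooth.*

*(d) If $\|x\|\ge\rho$, then $\|\nabla f(x)\|\ge\lambda\|x\|/2$ and $f(x)\le\lambda\|x\|^2$.*

*Proof.* (a) The constraints give

$$\|p'\|^2\le\nu^2\big[(H+1)+H(J+1)/4+H\big]\le2HJ\nu^2.$$

The four terms of $\Phi_0$ are nonnegative and at most $\nu$, $2HJ\nu^2$, $H\nu^2$ and $H\nu^2$, respectively. Finally, $0\le\Phi_*\le8Z+16$. These bounds imply (a).

(b) Along a unit-speed line in the ball $\|y\|\le1/2$, the point $\hat y$ moves on the unit sphere. Its derivatives satisfy $\hat y'\perp\hat y$, $\|\hat y'\|^2\le4/3$ and $\|\hat y''\|\le2$.

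The first derivative of $\hat y^{\otimes g}$ is a sum of $g$ orthogonal terms, so its norm is at most $2\sqrt g$. In the second derivative, the terms containing $\hat y''$ contribute at most $2g$. The terms containing two factors $\hat y'$ are mutually orthogonal and contribute at most $2\binom g2^{1/2}\cdot\frac43\le2g$. Since $\Theta_v$ is a coordinate projection of $\hat y^{\otimes g}$,

$$\|\Theta_v\|\le1,\qquad\|D\Theta_v[\xi]\|\le2\sqrt g\|\xi\|,\qquad\|D^2\Theta_v[\xi,\xi]\|\le4g\|\xi\|^2.$$

With $y=q_v/w_v$, we have $\nabla_{q_v}\psi_v=D\Theta_v^\top\mathbf t_v$ and $\partial_{w_v}\psi_v=\langle\mathbf t_v,\Theta_v-D\Theta_v[y]\rangle$. Now use $\|\mathbf t_v\|\le w_v/\sqrt g$.

(c) Take a unit direction $(\dot w,\dot q,\dot{\mathbf t})$ and put $\xi=\dot q-\dot wy$, so that $\|\xi\|\le3/2$. For $w_v>0$, the second derivative of $\psi_v$ in this direction is

$$2\langle\dot{\mathbf t},\dot w\Theta_v+D\Theta_v[\xi]\rangle+\langle\mathbf t_v,D^2\Theta_v[\xi,\xi]\rangle/w_v.$$

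Its absolute value is at most $17\sqrt g$. The gradient of $\psi_v$ extends continuously by $0$ at $w_v=0$. Different $\psi_v$ depend on disjoint orthonormal coordinates.

The gradient of $\Phi_*$ is $136$-Lipschitz on $\mathcal K$. Thus $\nabla\Phi$ has Lipschitz constant at most $2+17\beta\sqrt g+\sqrt g+136\le\lambda/2$. The objective in (2) is therefore $\lambda/2$-strongly concave. It follows that $p(z)$ is unique and $2$-Lipschitz, and that $\nabla\Psi=\lambda p$.

The summands of $E_i$ act on mutually orthogonal planes, so $E_i$ is $42\sqrt g$-smooth. Both $E_i$ and $\nabla E_i$ vanish at $0$. On $\|z\|\le2\rho$ we also have $0\le\Psi\le3\lambda Z\rho$ and $\|\nabla\Psi\|\le\lambda Z$.

On this ball, the bracket in (4) thus has value $O(\lambda\rho^2)$, gradient $O(\lambda\rho)$ and smoothness $O(\lambda)$. The cutoff has first and second derivatives of order $1/\rho$ and $1/\rho^2$. The product rule proves (c).

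(d) The claim is immediate for $\|x\|\ge2\rho$. For $\|x\|\le2\rho$, (3) gives $|\bar E|\le3\rho^2$ and $\|\nabla\bar E\|\le3\rho$. The gradient of $\chi\cdot(\Psi+\bar E)$ then has norm at most $7\lambda Z+9\rho\le\lambda\rho/10$. Also $f(x)\le\frac\lambda2\|x\|^2+3\rho^2$. Both claims follow. □

**Lemma 6.** *If $\|\nabla f(x)\|\le\varepsilon_0$, then $\|x\|<\rho$ and $p(U^\top x)=Ze_*$.*

*Proof.* Lemma 5(d) gives $\|x\|<\rho$. Write $z=U^\top x$ and $p=p(z)$. By (3), $\lambda(z-p)=Nz+\xi$ with $\|\xi\|\le2\varepsilon_0$. Solving for $z$ yields

$$\lambda(z-p)=\sum_{l\ge1}\lambda^{1-l}N^lp+(I-N/\lambda)^{-1}\xi.$$

Optimality in (2) therefore implies

$$\Big\langle\sum_{l\ge1}\lambda^{1-l}N^lp+\nabla\Phi(p),\ \delta\Big\rangle\le4\varepsilon_0\|\delta\|\qquad\text{whenever }p+\delta\in\mathcal K.\tag{5}$$

For $\delta\in\mathcal C$, every contribution to the left side is nonnegative, except possibly those of $\beta\partial_{w_v}\psi_v$ and $\beta\nabla_{q_v}\psi_v$. By Lemma 5(b), each of these two families has norm at most $2\beta$ over the nodes of one depth.

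Suppose first that $w_*<1$, so that $\nu\ge15/16$. We prove by induction that $\|w^{(s)}\|\ge1/2$ for every $s$. If $w_{\rm root}<1/2$, then $\delta=e_{\rm root}/4$ is feasible, and (5) gives the false inequality $1-2\beta\le4\varepsilon_0$.

Now let $\|w^{(s)}\|\ge1/2$ with $s<H$. In Steps 1–3, $v$ ranges over the nodes of depth $s$ with $w_v>0$.

*Step 1: most groups reach the last layer.* Put $r_v=w_v/(4\sqrt g)$. Call $(v,G)$ *stalled* if $\|p^j_{v,G}\|<r_v$ for some $j$, and take the least such $j$. Its *input* is the part of $w_v\bar a_v$ belonging to $G$ if $j=0$, and $Mp^{j-1}_{v,G}$ otherwise. The input lies in $\mathcal C$, is a summand of $Np$ or $Mp$, and has norm at least $r_v/2$.

Let $\delta$ be the sum of these inputs, each rescaled to norm $r_v$. Then $p+\delta\in\mathcal K$, and (5) gives

$$\tfrac12\|\delta\|^2-2\beta\|\delta\|\le4\varepsilon_0\|\delta\|.$$

Hence $\|\delta\|\le1/40$. Call $v$ *ready* if at most half of its groups are stalled. Every other node contributes at least $w_v^2/32$ to $\|\delta\|^2$. So the nodes that are not ready satisfy $\sum w_v^2\le1/50$.

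*Step 2: ready nodes produce children.* Let $v$ be ready and $y=q_v/w_v$. Then $\|\Theta_v(y)\|^2$ is the probability that $g$ independent draws from the distribution $(\hat y_i^2)$ contain at least $h$ distinct nonzero values.

At least $g/2$ groups have probability at least $1/(16g)$ in each draw. The number of groups hit therefore has mean at least $\frac g2(1-e^{-1/16})\ge g/34$. It never exceeds $g$, so it is at least $g/68$ with probability at least $1/68$. Thus $\|\Theta_v(y)\|\ge1/9$.

Consider the ready nodes with $\|\mathbf t_v\|<w_v/(2\sqrt g)$, and let $\omega^2$ be the sum of their $w_v^2$. Let $\delta$ add to each such $\mathbf t_v$ a vector of norm $w_v/(2\sqrt g)$ in the direction $\Theta_v(y)$. This is feasible, and (5) gives

$$\frac{\beta\omega^2}{18\sqrt g}\le4\varepsilon_0\frac\omega{2\sqrt g}.$$

Hence $\omega\le1/10$, and so

$$g\sum_v\|\mathbf t_v\|^2\ge\frac14\Big(\frac14-\frac1{50}-\frac1{100}\Big)\ge\frac1{25}.$$

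*Step 3: the next depth.* Suppose $\|w^{(s+1)}\|<1/2$. Let $\delta$ have norm $1/4$ and direction $\sum_ut_ue_u$, where $u$ ranges over depth $s+1$. This is feasible, and (5) gives the false inequality $1/5-2\beta\le4\varepsilon_0$. This completes the induction.

*The last coordinate.* We now know that $w_*\ge1$ or $\|w^{(H)}\|\ge1/2$. In both cases,

$$\partial_{w_*}\Phi_*=8\min\{1,w_*\}+32(1-w_*)_+\|w^{(H)}\|^2\ge8.$$

Apply (5) to $\delta=Ze_*-p=\nu Ze_*-p'$, whose norm is at most $2\nu Z$. The left side has three parts:

- $\Phi_*$ contributes at least $8\nu Z-32\nu^2\ge6\nu Z$.
- The terms of $\Phi_0$ are nonnegative and homogeneous of degree $1$ or $2$ in $p'$. They contribute at least $-2\Phi_0\ge-\nu Z$.
- The series contributes at least $-2\|p'\|^2\ge-\nu Z/2$.

Thus $4\nu Z\le8\varepsilon_0\nu Z$, which forces $\nu=0$ and $p=Ze_*$. □

**Lemma 7.** *We have $f(0)\le0$ and $-11Z\le f^*\le-7Z$. For all $x$,*

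$$f(x)-f^*\le CZ\|\nabla f(x)\|^2.$$

*Moreover, if $\|x\|\ge2\rho$ or $p(U^\top x)$ has $w_*=0$, then $\|\nabla f(x)\|>\varepsilon_0$ and $f(x)-f^*>|f^*|/2$.*

*Proof.* First, $f(0)=-\Psi(0)\le0$. Let $\|x\|\le2\rho$, $z=U^\top x$ and $p=p(z)$. Then $f(x)$ is a convex combination of $\frac\lambda2\|x\|^2$ and

$$F(x)=\frac\lambda2\|x-Up\|^2-\Phi(p)+\tau\langle\ell,p\rangle-\bar E(z).$$

From (3), $Ne_*=0$ and Lemma 5(a), we get $|\bar E(z)|\le Z/2+2\|x-Up\|^2+1$. Therefore

$$-\Phi(p)-Z\le F(x)\le\lambda\|x-Up\|^2+Z.\tag{6}$$

In particular, $f^*\ge-11Z$.

Let $x^*=ZUe_*$, and let $F^\circ$ be the expression for $F$ with $p$ fixed at $Ze_*$. This function is $\lambda/2$-strongly convex on $\mathbb R^d$. Its minimizer is $x^*$, and

$$F^\circ(x^*)=-8(Z-\tfrac12)+\tau Z\le-7Z.$$

By Lemma 6, $f$ and $F^\circ$ have the same value and gradient at every point with $\|\nabla f\|\le\varepsilon_0$. Since $f$ is coercive, it has a minimizer, and this minimizer must be $x^*$. It follows that $f(x)-f^*\le\|\nabla f(x)\|^2/\lambda$ at all such points.

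Now let $\|\nabla f(x)\|>\varepsilon_0$. It suffices to prove $f(x)-f^*\le C(Z+\|\nabla f(x)\|^2)$. For $\|x\|\ge\rho$, this follows from Lemma 5(d). For $\|x\|<\rho$, we have

$$\nabla f(x)=\lambda(x-Up)-U\nabla\bar E(z),\qquad\|\nabla\bar E(z)\|\le2\sqrt Z+2\|x-Up\|.$$

So $(\lambda-2)\|x-Up\|\le\|\nabla f(x)\|+2\sqrt Z$, and (6) gives the bound.

For the last assertion, the gradient bound follows from Lemma 6. If $w_*=0$, then $\Phi(p)\le Z/2$, and (6) gives $f(x)\ge-3Z/2$. If $\|x\|\ge2\rho$, then $f(x)\ge0$. In both cases $f(x)>f^*/2$. □

### D.4. What a Client Can Learn

Given a state $\mathcal P$, call a generator *known* if it is $e_v$ or $e'_v$ for a known node $v$, or $a^j_{v,i}$ for a pair $(v,i)\in\mathcal P$. The generator $e_*$ is unknown. Let $W$ be the span of the known generators, and let $\Pi$ be the orthogonal projection onto $W$. Put $\delta_0=\tau/(2\lambda n)$.

**Lemma 8.** *Suppose that no leaf is known and $\|z-\Pi z\|\le\delta_0$. Then*

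$$p(z)=p(\Pi z)\in W\qquad\text{and}\qquad\Psi(z)=\Psi(\Pi z).$$

*If $\mathcal P$ is closed for $i$, then also $E_i(z)=E_i(\Pi z)$ and $\nabla E_i(z)=\nabla E_i(\Pi z)\in W$.*

*Proof.* The projection $\Pi$ annihilates the unknown generators of types $e$ and $e'$. For an unknown $a^j_{v,i}$, let $I$ be the set of $i'\in G(v,i)$ with $(v,i')\in\mathcal P$. Taking inner products with the known generators verifies that

$$\Pi a^j_{v,i}=\theta_j\sum_{i'\in I}a^j_{v,i'},\qquad\theta_j=\frac{\gamma_j}{1+\gamma_j|I|}.\tag{7}$$

Note that $\theta_{j+1}\le\theta_j$. For every unknown generator $a$, the vector $a^\perp=a-\Pi a$ therefore satisfies

$$\|a^\perp\|\le\sqrt2\qquad\text{and}\qquad\langle\ell,a^\perp\rangle\ge1/n.$$

Moreover, $\Pi\mathcal K\subseteq\mathcal K$. Indeed, $\Pi$ preserves $\mathcal C$ and does not increase any norm in the constraints. It keeps $w_v$ for known $v$, and it sets $w_*$ and all blocks of unknown nodes to zero.

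Let $p^\circ$ maximize the objective in (2) over $\mathcal K\cap W$. This point and its objective value depend on $z$ only through $\Pi z$. We claim that

$$\langle\nabla\Phi(p^\circ),a^\perp\rangle\le0\qquad\text{for every unknown generator }a.\tag{8}$$

All terms of $\nabla\Phi(p^\circ)$ other than $M^\top p^\circ$ lie in $W$, for the following reasons.

- This is immediate for $e_{\rm root}$, for $Mp^\circ$, and for the gradient of $\sum_ut_uw_u$.
- $\nabla\Phi_*(p^\circ)=0$, because $w_*=0$ and $w^{(H)}=0$.
- If $w_v=0$, then $\nabla\psi_v(p^\circ)=0$. This covers all unknown $v$.
- Let $w_v>0$. An unknown child $u$ has an entry $i$ with $(v,i)\notin\mathcal P$, and so $q_{v,i}=0$. Hence $\partial_{t_u}\psi_v=0$. If $(v,i)\notin\mathcal P$, then no tuple in the support of $\mathbf t_v$ contains $i$. Hence $\psi_v$ is an even function of $q_{v,i}$, and its derivative at $q_{v,i}=0$ vanishes.

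For the remaining term, $Ma^\perp=0$ unless $a=a^j_{v,i}$ with $j<J$. In that case, $p^\circ\in W$ and (7) give

$$\langle M^\top p^\circ,a^\perp\rangle=\langle p^\circ,\Pi Ma^\perp\rangle=(\theta_{j+1}-\theta_j)\Big\langle p^\circ,\sum_{i'\in I}a^{j+1}_{v,i'}\Big\rangle\le0.$$

This proves (8).

Let $\Gamma=\lambda(z-p^\circ)+\nabla\Phi(p^\circ)-\tau\ell$ be the gradient of the objective at $p^\circ$. By (8),

$$\langle\Gamma,a^\perp\rangle\le\sqrt2\,\lambda\delta_0-\tau/n\le0.$$

For any $p\in\mathcal K$, the vector $p-\Pi p$ is a nonnegative combination of the vectors $a^\perp$, and $\Pi p\in\mathcal K\cap W$. Consequently,

$$\langle\Gamma,p-p^\circ\rangle=\langle\Gamma,p-\Pi p\rangle+\langle\Gamma,\Pi p-p^\circ\rangle\le0.$$

By concavity, $p(z)=p^\circ$. The same argument applies to $\Pi z$.

Finally, consider a summand of $E_i$. If $v$ is known, then $e_v\pm a^0_{v,i}\in W$ because $\mathcal P$ is closed for $i$. If $v$ is unknown, both vectors are orthogonal to $W$. Their inner products with $z$ are then smaller than $\tau$ in absolute value, so the summand and its gradient vanish. □

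### D.5. Proof of Theorem 3

**From protocols to the game.** Suppose that no schedule with at most $B$ loads wins on the tree. Draw $U$ uniformly among the linear isometries. Fix a seed and one such schedule. Let $\Pi_{r,c}$ and $\Pi_R$ be the projections for the states $\mathcal P_{r,c}$ and $\mathcal P_R$. These projections do not depend on $U$.

Define an *ideal run*, in which client $c$ in round $r$ is answered using (4) with $U^\top x$ replaced by $\Pi_{r,c}U^\top x$. This modified function depends on $U$ only through $U\Pi_{r,c}$. Every state from an earlier round is contained in $\mathcal P_{r,c}$. By induction, each query of client $c$ in round $r$ is therefore a function of $U\Pi_{r,c}$. Likewise, the output is a function of $U\Pi_R$.

Call a query or the output, with its projection $\Pi$, *bad* if

$$\|x\|<2\rho\qquad\text{and}\qquad\|(I-\Pi)U^\top x\|>\delta_0.$$

Let $d_{\mathcal V}=\dim\mathcal V$, and fix an orthonormal basis of $\ker\Pi$. Conditionally on $U\Pi$, the image under $U$ of each basis vector is uniform on the unit sphere of a subspace of dimension at least $d-d_{\mathcal V}$. The standard spherical cap bound shows that a given point is bad with probability at most

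$$2d_{\mathcal V}\exp\Big(-\frac{(d-d_{\mathcal V})\delta_0^2}{8\rho^2d_{\mathcal V}}\Big).$$

There are at most $RPQ+1$ points in a run and at most $2^{nRP}$ schedules. For $d\ge\mathrm{poly}(d_{\mathcal V},n,R,P,\log Q)$, with probability at least $0.9$ no point is bad under any schedule. By averaging, some fixed $U$ has this property with probability at least $0.9$ over the seed.

On that event, Lemma 8 shows by induction that the ideal and real runs coincide. The output then either has norm at least $2\rho$, or its maximizer $p(U^\top x)$ has $w_*=0$. By Lemma 7, under every schedule with at most $B$ loads,

$$\|\nabla f(\hat x)\|>\varepsilon_0\qquad\text{and}\qquad f(\hat x)-f^*>|f^*|/2.\tag{9}$$

**Scaling.** Replace $f_i(x)$ by $af_i(x/b)$, where $a/b^2$ is chosen to make the smoothness bound of Lemma 5 equal to $L$.

- For (NC), take $a/b=\varepsilon/\varepsilon_0$. The initial gap is then at most $C\sqrt gZ\varepsilon^2/L$.
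- For (PL), take $a=\Delta/|f^*|$. The initial gap is at most $\Delta$, and the PL constant is at least $cL/(\sqrt gZ)$.

In either case, the instance is admissible for

$$H=\Big\lfloor\frac{c_1T}{\sqrt g\log n}\Big\rfloor,$$

where $c_1$ is a small absolute constant. By (9), the protocol fails on this instance with probability at least $0.9$.

A protocol as in Theorem 3 thus implies that some schedule with at most $B$ loads wins on each tree of Lemma 4. Both inequalities of that lemma must then hold, for every $g\le\lceil n/7\rceil$. They hold trivially when $H=0$. Since $d_{\mathcal V}\le CnJ(n+1)^{gH}$, the required dimension is of the size stated in the theorem.

**Choosing $g$.** Let $\Lambda=\log(n+T)$. First take $g=\lceil m/7\rceil$. Then $m/h\le476$, so Lemma 4(a) gives

$$R+1\ge\frac{cT}{\sqrt m\,\Lambda}.\tag{10}$$

Next let $g=\lceil(C_1B\log n/T)^2\rceil$, with $C_1=6120/c_1$. There are two cases.

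- If $g>\lceil m/7\rceil$, then $T^2/B\le CT\Lambda/\sqrt m$. So (10) already gives $R+1\ge cT^2/(B\Lambda^2)$.
- Otherwise this value of $g$ is allowed, and
$$\frac{45B}h\le\frac{3060B}g\le\frac{c_1T}{2\sqrt g\log n}\le\frac{H+1}2.$$
Lemma 4(b) gives $R+1\ge c(H+1)/\Lambda$. Moreover, $\sqrt g\le1+C_1B\log n/T$, so $H+1\ge c\min\{T,T^2/B\}/\Lambda^2$.

In both cases,

$$R+1\ge\frac c{\Lambda^3}\min\Big\{T,\frac{T^2}B\Big\}.\tag{11}$$

Finally,

$$\min\{T,\ T/\sqrt m+T^2/B\}\le T/\sqrt m+\min\{T,\ T^2/B\},$$

so (10) and (11) prove the theorem. □
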